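# Conditions Characterizing Strong Stability in Nonlinear Programs with $C^1$ Data under the Mangasarian–Fromovitz Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear programs whose data have continuous, but not necessarily Lipschitzian, gradients, at a stationary solution satisfying the Mangasarian–Fromovitz CQ. For an arbitrary parametrization, supplemented by linear perturbations of the objective and by right-hand side perturbations, we characterize the strongly stable local minimizers. The condition is a strict convexity inequality for the Lagrange function, required only for basic multipliers and only along level sets of the corresponding constraints. Its quantitative form characterizes uniform quadratic growth with the same constant. If the active gradients are linearly dependent, we show that local uniqueness under affine perturbations of all data forces a stationary solution to be a local minimizer. This leads to a characterization of Kojima's strong stability for all stationary solutions of $C^1$ programs under the Mangasarian–Fromovitz CQ. For $C^{1,1}$ data it becomes a condition at the reference point alone.

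**Key words.** Strongly stable stationary solution, programs with $C^1$ data, programs with $C^{1,1}$ data, basic multipliers, uniform quadratic growth, mountain pass argument

## 1. Introduction

Continuation and decomposition methods need a stationary solution to remain locally unique, and to move continuously, when the problem is perturbed. This property, called strong stability, is formulated with first derivatives only, whereas the usual criteria for it involve second derivatives or substitutes for them. Our aim is to characterize it for data that are merely continuously differentiable.

Let $T$ be a metric space and $Q\subset R^n$ an open set. We consider the programs

$$P(t):\qquad \min_x\{f_0(x,t)\mid x\in M(t)\},\qquad t\in T,$$
$$M(t):=\{x\in Q\mid f_i(x,t)=0,\ i\in I_1;\ \ f_j(x,t)\le 0,\ j\in I_2\},$$

where $I_1=\{1,\dots,p\}$ and $I_2=\{p+1,\dots,m\}$. Our standing smoothness assumption is, for $i=0,\dots,m$:

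$$f_i(\cdot,t)\text{ is differentiable, and }f_i,\ D_xf_i\text{ are continuous on }Q\times T.\tag{1.1}$$

Put $f=(f_1,\dots,f_m)$, $l(x,u,t)=f_0(x,t)+u^Tf(x,t)$ and $K=R^p\times R_+^{m-p}$. A pair $(d,u)\in R^m\times K$ is *complementary* if $d_i=0$ for $i\in I_1$, and $d_j\le0$, $u_jd_j=0$ for $j\in I_2$. A point $x$ is a *stationary solution*, written $x\in S(t)$, if for some $u$

$$D_xl(x,u,t)=0\quad\text{and}\quad (f(x,t),u)\text{ is complementary}.$$

These vectors $u$ form the set $LM(x,t)$.

Following Kojima [11] and [10], we call $x^0\in S(t^0)$ *strongly stable* with respect to $\{P(t)\}$ if, for some $r>0$ and all $t$ near $t^0$, the set $S(t)\cap B(x^0,r)$ consists of one point $x(t)$, and $x(t)\to x^0$ as $t\to t^0$. The *canonical extension* of $\{P(t)\}$ is the family $\{P(t,a,b)\}$ with data $f_0(x,t)-a^Tx$ and $f(x,t)-b$, considered near $(t^0,0,0)$.

For $C^2$ data, Kojima [11] characterized strong stability with respect to $C^2$ perturbations; see also Klatte and Kummer [8]. Under linear independence of the active gradients (LICQ), the property is closely tied to Robinson's strong regularity [14]. If LICQ fails but the Mangasarian–Fromovitz CQ (MFCQ) holds, it amounts to the strong second-order sufficient condition for all multipliers. Günzel and Jongen [6] showed that MFCQ is necessary in this setting.

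For $C^{1,1}$ data, that is, data with locally Lipschitzian gradients, Klatte, Kummer and Walzebok [10, Theorem 3.7] proved that MFCQ and a uniform generalized second-order condition imply strong stability of a local minimizer and uniform quadratic growth. This is the theorem we improve. Kummer [12] characterized the Lipschitzian stability of primal-dual solutions of $C^{1,1}$ programs, a property that requires LICQ; the theory is developed in [9].

The link between uniform quadratic growth and stability is treated by Bonnans and Shapiro [3, §5.1], Drusvyatskiy and Lewis [4], Mordukhovich and Nghia [13], and recently Benko and Rockafellar [2]. The derivative criteria in this line of work presuppose smoothness or prox-regularity, which (1.1) does not provide. We know of no earlier characterization of strong stability in terms of the Lagrange function under (1.1) alone.

Assuming (1.1) and MFCQ, we prove the following.

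1. Theorem 3.3 gives a necessary and sufficient condition for $x^0$ to be a local minimizer that is strongly stable with respect to the canonical extension, with a prescribed growth constant $c\ge0$. It contains [10, Theorem 3.7] and also covers minimizers without quadratic growth.
2. Theorem 3.8 shows that, if LICQ fails, local uniqueness under affine perturbations of all data already forces $x^0$ to be a local minimizer.
3. Theorem 3.9 characterizes strong stability under Kojima's second-order perturbations for every stationary solution, minimizing or not.

Section 2 contains the first-order tools, among them a lemma of mountain pass type. The three theorems are proved in Section 3. Section 4 specializes them to $C^{1,1}$ data and shows by examples that several familiar facts fail for $C^1$ data.

We write $|\cdot|$ for the Euclidean norm and $B(y,r)$ for closed balls. Gradients are columns, and $D_xf$ is the $(m,n)$-Jacobian. For $u\in K$ put $I_2^+(u)=\{j\in I_2\mid u_j>0\}$ and $I^+(u)=I_1\cup I_2^+(u)$.

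## 2. Isolated stationary solutions under the Mangasarian–Fromovitz Constraint Qualification

From now on $x^0\in S(t^0)$ is fixed. Constraints that are inactive at $(x^0,t^0)$ stay inactive nearby, so we delete them and have $f(x^0,t^0)=0$. Let $A=D_xf(x^0,t^0)$, with rows $A_i$.

**Throughout the paper we assume (1.1) and MFCQ at $x^0$.** The latter means that the rows $A_i$, $i\in I_1$, are linearly independent and that some $h$ satisfies $A_ih=0$ for $i\in I_1$ and $A_jh<0$ for $j\in I_2$. Equivalently,

$$w\in K,\quad A^Tw=0\quad\Longrightarrow\quad w=0.\tag{2.1}$$

By (2.1), the sets

$$N(\varepsilon):=\{u\in K\mid\ |D_xl(x^0,u,t^0)|\le\varepsilon\}$$

are compact. They decrease to $LM(x^0,t^0)$ as $\varepsilon\downarrow0$. We call $u\in K$ *basic* if the rows $A_i$, $i\in I^+(u)$, are linearly independent. The basic elements of $LM(x^0,t^0)$ are its vertices.

The following facts are known; see Robinson [15], [16] and [10, Propositions 2.1 and 2.2].

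**Proposition 2.1.**

(a) For $(x,t)$ near $(x^0,t^0)$, MFCQ holds at $x$ if $x\in M(t)$, and the multifunctions $S$ and $LM$ are closed, with $LM$ uniformly bounded. In particular, given $\varepsilon>0$, we have $LM(x,t)\subset N(\varepsilon)$ for all $(x,t)$ near $(x^0,t^0)$.

(b) Let $x^0$ be a strict local minimizer of $P(t^0)$, and let $r>0$ be sufficiently small. Then, for $t$ near $t^0$, the function $f_0(\cdot,t)$ attains its minimum on $M(t)\cap B(x^0,r)$, and all minimizers belong to $S(t)$.

The next lemma converts local minimality, with no control of the radius, into minimality on a fixed neighborhood. Its proof adapts the deformation argument of the mountain pass theorem [1]; for such deformations in constrained optimization see [7].

**Lemma 2.2.** Let $x^0$ be an isolated point of $S(t^0)$, and let $V$ be a neighborhood of $x^0$. Then there are neighborhoods $V'\subset V$ of $x^0$ and $U$ of $t^0$ with the following property. If $t\in U$ and every point of $S(t)\cap V$ is a strict local minimizer of $P(t)$, then

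$$f_0(x,t)<f_0(y,t)\qquad\text{for all }x\in S(t)\cap V',\ y\in M(t)\cap V',\ y\ne x.$$

*Proof.* By the implicit function theorem, the equations can be solved locally for $p$ of the variables. The solution and its derivative with respect to the remaining variables are jointly continuous in these variables and $t$. The substitution preserves (1.1), MFCQ, stationary solutions and strict local minimizers. Since the case $n=p$ is trivial, we may assume $p=0$ and $n\ge1$.

*Step 1: choice of the neighborhoods.* Choose a ball $B=B(x^0,r)\subset V\cap Q$ with $S(t^0)\cap B=\{x^0\}$, a neighborhood $U$ of $t^0$, a unit vector $h$ and $\beta,L>0$ such that on $B\times U$

$$h^TD_xf_j\le-\beta\quad(j\in I_2),\qquad |D_xf_i|\le L\quad(i=0,\dots,m).$$

Call a unit vector $w$ a $\gamma$-descent direction at $z\in M(t)$ if $w^TD_xf_0(z,t)<-\gamma$ and $w^TD_xf_j(z,t)<0$ for all active $j$. By Gordan's theorem and MFCQ, a point $z\in M(t)\cap B$ has a $0$-descent direction if and only if $z\notin S(t)$. A $\gamma$-descent direction persists under small feasible changes of $(z,t)$. Hence $S(t)\cap B$ is compact.

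Let $Z=\{z\mid r/2\le|z-x^0|\le r\}$. By compactness we can shrink $U$ and find $\gamma>0$ such that, for $t\in U$, each point of $M(t)\cap Z$ has a $\gamma$-descent direction.

For $\varrho>0$ put $\lambda=2L\varrho/\beta$ and $\varrho'=\varrho+\lambda$. Choose $\varrho$ so small that $\varrho'<r/2$ and $2L\varrho'<\gamma r/2$, and let $V'=B(x^0,\varrho)$.

Now fix $t,x,y$ as in the statement and omit $t$. On the segment $[x,y]$ we have $f_j\le2L\varrho$ for $j\in I_2$. Therefore the polygonal path $\Gamma$ with successive vertices $x,\ x+\lambda h,\ y+\lambda h,\ y$ lies in $M\cap B(x^0,\varrho')$. On $\Gamma$ we have $f_0\le f_0(x)+2L\varrho'$.

*Step 2: a descent flow.* The compact set $\Sigma=S\cap B$ does not meet $Z$. It is at most countable, since each of its points is the unique minimizer of $f_0$ on the intersection of $M$ with some ball with rational center and radius.

Put $\Omega=(\operatorname{int}B)\setminus\Sigma$. Gluing descent directions by a partition of unity, and using the zero vector away from $M$, we obtain a smooth vector field $X$ on $\Omega$ with $|X|\le1$ such that at every point of $M\cap\Omega$:

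- $X^TDf_0<0$, and even $X^TDf_0<-\gamma$ if the point is in $Z$;
- $X^TDf_j<0$ for each active $j$.

Maximal forward trajectories starting in $M\cap\Omega$ stay in $M$, and $f_0$ strictly decreases along them. To the points of $\Sigma$ we assign constant trajectories. Let $E$ be the set of points $z\in M\cap\operatorname{int}B$ whose trajectory converges to some point $\pi(z)\in\Sigma$.

For $\bar z\in\Sigma$ and all small $\delta>0$, the set

$$\{z\in M\mid\ |z-\bar z|<\delta,\ \ f_0(z)<f_0(z')\text{ for all }z'\in M\text{ with }|z'-\bar z|=\delta\}$$

is a relatively open neighborhood of $\bar z$ in $M$, and no trajectory leaves it. So a trajectory with a cluster point in $\Sigma$ converges to that point.

A trajectory cannot remain in a compact subset of $M\cap\Omega$, because it would then exist for all times and $f_0$ would decrease at a uniform rate. Hence the trajectory of any point of $(M\cap\operatorname{int}B)\setminus E$ has a cluster point on the boundary of $B$. These two observations and the continuous dependence on initial values show that $E$ is open in $M$ and that $\pi$ is continuous on $E$.

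*Step 3: conclusion.* Suppose that $\Gamma\not\subset E$, and let $z^*$ be the first point of $\Gamma$ outside $E$. Before $z^*$, the map $\pi$ is continuous and takes countably many values, so it equals $\pi(x)=x$. Thus $f_0\ge f_0(x)$ along the trajectories of these points. By continuous dependence, the same holds along the trajectory of $z^*$.

But this trajectory crosses $Z$ with speed at most one, so the total decrease of $f_0$ along it is at least $\gamma r/2>2L\varrho'$. This is a contradiction. Hence $\Gamma\subset E$ and $\pi(y)=x$. As $y\ne x$, it follows that $f_0(y)>f_0(x)$. //

## 3. Necessary and sufficient conditions for strong stability

In place of a second derivative we use the remainder

$$R(x,y,u,t):=l(y,u,t)-l(x,u,t)-D_xl(x,u,t)^T(y-x).$$

**Condition 3.1** (with modulus $c\ge0$). There is $\varepsilon>0$ such that

$$R(x,y,u,t)>0\quad\text{and}\quad R(x,y,u,t)\ge\tfrac c2|y-x|^2\tag{3.1}$$

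whenever $t\in B(t^0,\varepsilon)$, the vector $u\in N(\varepsilon)$ is basic, and $x,y\in B(x^0,\varepsilon)$ are distinct points with

$$f_i(x,t)=f_i(y,t)\qquad\text{for all }i\in I^+(u).\tag{3.2}$$

We always take $\varepsilon$ so small that $B(x^0,\varepsilon)\subset Q$ and that linearly independent rows of $A$ remain independent in $D_xf(x,t)$ on $B(x^0,\varepsilon)\times B(t^0,\varepsilon)$.

Restriction to extreme multipliers is familiar from the $C^2$ theory of tilt stability [5]. Here it is essential that the rows are independent at the reference point, while $u$ is only an approximate multiplier there.

**Lemma 3.2.** Let Condition 3.1 hold with $c$ and $\varepsilon$, and let $c'\in[0,c)\cup\{0\}$. Let $t\in B(t^0,\varepsilon)$, $|x-x^0|<\varepsilon$ and $u\in N(\varepsilon)$, where $u$ need not be basic. Then $x$ is a strict local minimizer of

$$\Phi_u(y):=f_0(y,t)-D_xl(x,u,t)^Ty-\tfrac{c'}2|y-x|^2$$

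on the set

$$C_u:=\{y\in Q\mid f_i(y,t)=f_i(x,t),\ i\in I_1;\ \ f_j(y,t)\le f_j(x,t),\ j\in I_2^+(u)\}.$$

*Proof.* We omit $t$. First let $u$ be basic. For $y\in B(x^0,\varepsilon)\setminus\{x\}$ satisfying (3.2),

$$\Phi_u(y)-\Phi_u(x)=R(x,y,u)-\tfrac{c'}2|y-x|^2>0.\tag{3.3}$$

For $\delta>0$ consider the compact set

$$C^\delta=\{y\in C_u\cap B(x^0,\varepsilon)\mid f_j(y)\ge f_j(x)-\delta,\ j\in I_2^+(u)\},$$

which is a neighborhood of $x$ in $C_u$. If the assertion fails, there are $\delta_k\downarrow0$ and minimizers $y^k\ne x$ of $\Phi_u$ on $C^{\delta_k}$. Every cluster point $y$ of $\{y^k\}$ satisfies (3.2) and $\Phi_u(y)\le\Phi_u(x)$. By (3.3), $y^k\to x$.

For large $k$, the multiplier rule under linear independence gives

$$D\Phi_u(y^k)+\sum_{i\in I^+(u)}v_i^kDf_i(y^k)=0,$$

where $v_j^k>0$ for $j\in I_2^+(u)$ is possible only if $f_j(y^k)=f_j(x)$. Since $D\Phi_u(x)=-\sum_iu_iDf_i(x)$, linear independence yields $v_i^k\to u_i$. Hence $y^k$ satisfies (3.2) for large $k$, which contradicts (3.3).

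For general $u$, consider the polyhedron

$$\{v\in K\mid A^Tv=A^Tu,\ I^+(v)\subset I^+(u)\}.$$

It is bounded by (2.1), it contains $u$, and it lies in $N(\varepsilon)$. Each vertex $v$ is basic, since a linear dependence among the rows indexed by $I^+(v)$ would allow us to move $v$ in two opposite directions. Moreover, $C_u\subset C_v$.

Write $u$ as a convex combination of the vertices. Then $\Phi_u$ is the same convex combination of the functions $\Phi_v$, each of which has a strict local minimum on $C_u$ at $x$. //

We can now prove the main result. For $\tau=(t,a,b)$, the symbols $f_0(\cdot,\tau)$, $M(\tau)$ and $S(\tau)$ refer to the canonical extension, and $\tau^0=(t^0,0,0)$.

**Theorem 3.3.** Assume (1.1), let $x^0\in S(t^0)$ satisfy MFCQ, and let $c\ge0$. The following statements are equivalent.

(1) Condition 3.1 holds with modulus $c$.

(2) The point $x^0$ is a local minimizer of $P(t^0)$ and is strongly stable with respect to the canonical extension, and for some $r>0$ and all $\tau$ near $\tau^0$,

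$$f_0(y,\tau)-f_0(x(\tau),\tau)\ge\tfrac c2|y-x(\tau)|^2\qquad\text{for all }y\in M(\tau)\cap B(x^0,r).\tag{3.4}$$

For $c=0$, inequality (3.4) may be omitted from (2). If (1) holds, then $x^0$ is in particular strongly stable with respect to $\{P(t)\}$, and for $\tau$ near $\tau^0$ the point $x(\tau)$ is itself a strongly stable strict local minimizer.

*Proof.* (1) ⇒ (2). We do not yet know that $x^0$ is isolated, so we apply Lemma 2.2 to an auxiliary family.

*Step 1: the auxiliary family.* For $0\le s\le\varepsilon$ and $\sigma\ge0$ define

$$\omega(s)=s+\max_{|y-x^0|\le s}\sum_{i=0}^m|D_xf_i(y,t^0)-D_xf_i(x^0,t^0)|,$$
$$\theta_\sigma(y)=\int_0^{\max\{0,\,|y-x^0|-\sigma\}}\sqrt{\omega(s)}\,ds.$$

The function $\omega$ is continuous and increasing, with $\omega(0)=0$. Hence $\theta_\sigma$ is convex and differentiable on the interior of $B(x^0,\varepsilon)$, and $\theta_\sigma$, $D\theta_\sigma$ are jointly continuous in $(y,\sigma)$. Both vanish on $B(x^0,\sigma)$.

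Consider the programs with constraint functions $f(y,t)-b$ and objective

$$\varphi(y)=f_0(y,t)-a^Ty-\tfrac{c'}2|y-x^0|^2+\theta_\sigma(y).$$

The parameter is $(t,a,b,c',\sigma)$, with $c'\in[0,c]$ and $\sigma\ge0$, and its reference value is $(t^0,0,0,c,0)$. This family satisfies (1.1). The point $x^0$ is stationary for the reference program, and the matrix $A$ and the sets $N(\cdot)$ are unchanged.

*Step 2: $x^0$ is an isolated stationary solution of the reference program.* Suppose that there are stationary solutions $y\to x^0$, $y\ne x^0$. Their multipliers $v$ are bounded. Omit $t^0$, put $z=y-x^0$ and $s=|z|$, and fix $u^0\in LM(x^0,t^0)$. Both $Df(y)z$ and $Az$ differ from $f(y)$ by $O(s\omega(s))$.

Multiplying the stationarity equation by $z$, and using $Df_0(x^0)=-A^Tu^0$ and $s\le\omega(s)$, we obtain

$$s\sqrt{\omega(s)}=-Df_0(y)^Tz+cs^2-v^TDf(y)z=(u^0)^Tf(y)-v^Tf(y)+O(s\omega(s)).$$

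Here $(u^0)^Tf(y)\le0$ and $v^Tf(y)=0$. Thus $\sqrt{\omega(s)}=O(\omega(s))$, which is impossible.

*Step 3: nearby stationary solutions are strict local minimizers.* By Proposition 2.1(a), there is a neighborhood $V\subset\operatorname{int}B(x^0,\varepsilon)$ of $x^0$ such that, for parameters near the reference value, each stationary solution $x\in V$ of the auxiliary program has a multiplier $u\in N(\varepsilon)$.

Let $c'\in[0,c)\cup\{0\}$. Stationarity means $D_xl(x,u,t)=a+c'(x-x^0)-D\theta_\sigma(x)$. Consequently

$$\varphi(y)=\Phi_u(y)+\theta_\sigma(y)-D\theta_\sigma(x)^Ty+\text{const}.$$

The feasible set lies in $C_u$, and the convex function $\theta_\sigma(y)-D\theta_\sigma(x)^Ty$ is minimal at $x$. By Lemma 3.2, $x$ is a strict local minimizer of the auxiliary program.

*Step 4: return to the canonical extension.* Lemma 2.2 now provides $V'$ and $\eta>0$ with the following property. Suppose that $c'\in[0,c)\cup\{0\}$, $t\in B(t^0,\eta)$, and that $|a|$, $|b|$, $c-c'$ and $\sigma$ are at most $\eta$. Then each stationary solution of the auxiliary program in $V'$ is the unique minimizer of $\varphi$ among the feasible points in $V'$.

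Fix $r\in(0,\eta]$ with $B(x^0,r)\subset V'$ and $cr\le\eta/2$, and take $\sigma=r$. Let $\tau=(t,a,b)$ with $t\in B(t^0,\eta)$ and $|a|,|b|\le\eta/2$, and let $x\in S(\tau)\cap B(x^0,r)$. Then $x$ is stationary for the auxiliary program with parameter $(t,\,a-c'(x-x^0),\,b,\,c',\,r)$. On $B(x^0,r)$, its objective equals $f_0(y,\tau)-\frac{c'}2|y-x|^2$ up to a constant. Hence

$$f_0(y,\tau)-f_0(x,\tau)>\tfrac{c'}2|y-x|^2\qquad\text{for all }y\in M(\tau)\cap B(x^0,r),\ y\ne x.$$

Thus $B(x^0,r)$ contains at most one point of $S(\tau)$, and $x^0$ is a strict local minimizer of $P(t^0)$. Proposition 2.1(b) gives the existence of $x(\tau)$ and its convergence to $x^0$. The radius $r$ does not depend on $c'$, so letting $c'\uparrow c$ in the case $c>0$ gives (3.4).

Since $S$ is closed, $x(\cdot)$ is continuous on a whole neighborhood of $\tau^0$. This proves the last assertion of the theorem as well.

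(2) ⇒ (1). Nearby local minimizers are stationary, so a strongly stable local minimizer $x^0$ is strict. By Proposition 2.1(b), for small $r$ and $\tau$ near $\tau^0$, the point $x(\tau)$ is the *only* minimizer on $M(\tau)\cap B(x^0,r)$. This does not use (3.4), and it proves the assertion about $c=0$.

Let $t,x,y,u$ be as in Condition 3.1. Put $a=D_xl(x,u,t)$ and $b_i=\max\{f_i(x,t),f_i(y,t)\}$ for all $i$. If $\varepsilon$ is small, then $\tau=(t,a,b)$ is close to $\tau^0$. By (3.2), $x$ is stationary for $P(\tau)$ with multiplier $u$, so $x=x(\tau)$. Moreover, $y\in M(\tau)$ and

$$f_0(y,\tau)-f_0(x,\tau)=R(x,y,u,t).$$

Uniqueness of the minimizer and (3.4) now give (3.1). //

The theorem reduces the question to finitely many programs satisfying LICQ. Call an index set $I\supset I_1$ *admissible* if the rows $A_i$, $i\in I$, are linearly independent and $I\supset I^+(u)$ for some $u\in LM(x^0,t^0)$. Let $P_I(t)$ be the program that keeps only the constraints indexed by $I$.

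**Corollary 3.4.** Under the assumptions of Theorem 3.3, statement (2) holds for $\{P(t)\}$ if and only if it holds, with the same $c$, for $\{P_I(t)\}$ for every admissible $I$.

*Proof.* By compactness, if $\varepsilon$ is small then $I^+(u)$ is admissible for every basic $u\in N(\varepsilon)$. Hence Condition 3.1 for $\{P(t)\}$ is equivalent to the conjunction of the same condition for the families $\{P_I(t)\}$. //

We turn to perturbations of all data and to stationary solutions not known to be minimizers. For the rest of this section we consider the single program $P(t^0)$ and omit $t^0$.

Fix an open ball $Q_0\subset Q$ centered at $x^0$. For $g=(g_0,\dots,g_m)$ defined on $Q_0$, let $P(g)$ have the data $f_i+g_i$. We use three classes $\mathcal G_{\rm aff}\subset\mathcal G_{\rm quad}\subset\mathcal G_{\rm Lip}$:

- in $\mathcal G_{\rm aff}$, all $g_i$ are affine;
- in $\mathcal G_{\rm quad}$, the function $g_0$ has degree at most two and the others are affine;
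- in $\mathcal G_{\rm Lip}$, all $g_i$ have Lipschitzian gradients.

With the norm $\|g\|=\max_i\big(|g_i(x^0)|+|Dg_i(x^0)|+\operatorname{Lip}Dg_i\big)$, each class defines a family that satisfies (1.1) and already contains its canonical extension. The reference parameter is $g=0$. Kojima's $C^2$-small perturbations lie between $\mathcal G_{\rm quad}$ and $\mathcal G_{\rm Lip}$.

**Condition 3.5** (with modulus $c\ge0$). There is $\varepsilon>0$ such that (3.1) holds whenever $u\in N(\varepsilon)$ is basic and $x,y\in B(x^0,\varepsilon)$ are distinct points with

$$|A_i(y-x)|\le\varepsilon|y-x|\qquad\text{for all }i\in I^+(u).$$

By symmetry in $x,y$ and integration along segments, (3.1) may be replaced here by the requirement that

$$(D_xl(y,u)-D_xl(x,u))^T(y-x)\ \text{ is positive and at least }\ c|y-x|^2.\tag{3.5}$$

For the second condition, let $x\ne y$ and let $(d,u)$, $(e,v)$ be complementary pairs. Put

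$$s=y-x,\qquad q=v-u,\qquad \rho=f(y)-f(x)-(e-d),\qquad \zeta=D_xl(y,v)-D_xl(x,u),$$
$$\kappa=\zeta^Ts-q^T\rho,\qquad \chi=\frac{|\rho|}{|s|}+\frac{|\zeta|}{|s|+|q|}+\frac{|\kappa|}{|s|^2}.$$

Expanding the remainders gives

$$\kappa=R(x,y,u)+R(y,x,v)+q^T(e-d).\tag{3.6}$$

**Condition 3.6** (for the case of LICQ, where $LM(x^0)=\{u^0\}$). The lower limit of $\chi$ is positive as $x,y\to x^0$, $x\ne y$, and the complementary pairs $(d,u)$, $(e,v)$ tend to $(0,u^0)$.

The following lemma shows that $\chi$ controls the perturbation needed to make two given points stationary. Producing a second stationary solution by a low-degree perturbation is an idea from the $C^2$ theory [11], [8]. For $C^1$ data, $|q|$ may be much larger than $|s|$, and the term $\kappa$ must be controlled separately.

**Lemma 3.7.** Let $x\ne y$ in $Q_0$, and let $(d,u)$, $(e,v)$ be complementary. There are a matrix $G$ and a symmetric matrix $H$, both of norm at most $2\chi$, such that $x$ and $y$ are stationary solutions of $P(g)$ for

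$$g_0(z)=-(D_xl(x,u)+G^Tu)^T(z-x)+\tfrac12(z-x)^TH(z-x),$$
$$(g_1,\dots,g_m)(z)=d-f(x)+G(z-x).$$

If $\kappa=0$ and $|q|\ge|s|$, one can take $H=0$.

*Proof.* For any $G$ and $H$, the point $x$ is stationary with constraint values $d$ and multiplier $u$. The point $y$ is stationary with constraint values $e$ and multiplier $v$ provided that

$$Gs=-\rho,\qquad \zeta+G^Tq+Hs=0.$$

Let $\zeta'$ be the component of $\zeta$ orthogonal to $s$. Put $G_0=-\rho s^T/|s|^2$ and $H_0=-(\kappa/|s|^2)\,\mathrm{Id}$. Then $G_0s=-\rho$ and $\zeta+G_0^Tq+H_0s=\zeta'$.

If $|q|\ge|s|$, take $G=G_0-q\zeta'^T/|q|^2$ and $H=H_0$. Otherwise take $G=G_0$ and $H=H_0-(\zeta's^T+s\zeta'^T)/|s|^2$. In either case both equations hold, and the correction has norm $|\zeta'|/\max\{|s|,|q|\}\le2|\zeta|/(|s|+|q|)$. //

For $C^2$ data and $C^2$ perturbations, the conclusion of the next theorem is contained in [11]. We need neither second derivatives of the data nor quadratic perturbations.

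**Theorem 3.8.** Let the data be $C^1$, and let the stationary solution $x^0$ satisfy MFCQ but not LICQ. Suppose that, for some $r>0$ and all sufficiently small $g\in\mathcal G_{\rm aff}$, the program $P(g)$ has at most one stationary solution in $B(x^0,r)$. Then $x^0$ is a local minimizer.

*Proof.* Choose $w\ne0$ with $A^Tw=0$. By (2.1), $-w\notin K$, so $w$ has a positive entry in $I_2$. Fix $u^0\in LM(x^0)$ and a small $\delta>0$. Put

$$v=u^0+\delta(1,\dots,1)^T,\qquad u=v-\lambda w,\qquad \mu=\tfrac12(u+v),$$

where $\lambda>0$ is the largest number for which $u\in K$. Then $u_j=0<v_j$ for some $j\in I_2$, which we fix. All entries of $\mu$ in $I_2$ are positive, and

$$D_xl(x^0,u)=D_xl(x^0,v)=D_xl(x^0,\mu)=a_\delta:=\delta A^T(1,\dots,1)^T.$$

We take $\delta$ so small that the perturbation $g^\delta=(-a_\delta^T(\cdot-x^0),0,\dots,0)$ lies in the interior of the neighborhood in which uniqueness is assumed.

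*Step 1.* We claim that, for some $\varepsilon>0$,

$$\Psi(x,y):=R(x,y,u)+R(y,x,v)>0\tag{3.7}$$

for all distinct $x,y\in B(x^0,\varepsilon)$ with $|A(y-x)|\le\varepsilon|y-x|$.

Otherwise there is a sequence of pairs $x\ne y$ tending to $x^0$ with $As=o(|s|)$ and $\Psi(x,y)\le0$. Since the data are $C^1$, we have $\Psi(x,y)=o(|s|)$. Let $e=0$, let $d_j=\Psi(x,y)/v_j\le0$, and let all other entries of $d$ be zero. The pairs $(d,u)$ and $(e,v)$ are complementary, and (3.6) gives $\kappa=\Psi(x,y)-v_jd_j=0$.

Furthermore, $\rho=o(|s|)$ and $\zeta\to0$, while $q=\lambda w\ne0$ is fixed. Thus $\chi\to0$, and eventually $|q|\ge|s|$. Lemma 3.7 yields affine perturbations converging to $g^\delta$, each with the two stationary solutions $x$ and $y$. This contradiction proves (3.7).

*Step 2.* We show that $x^0$ is a strict local minimizer of $P(g^\delta)$. For the pairs in (3.7),

$$2\,(D_xl(y,\mu)-D_xl(x,\mu))^T(y-x)=\Psi(x,y)+\Psi(y,x)>0.$$

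Integration along the segment gives $R(x^0,y,\mu)>0$ for all $y\in B(x^0,\varepsilon)\setminus\{x^0\}$ with $|A(y-x^0)|\le\varepsilon|y-x^0|$. We also have the identity

$$f_0(y)-f_0(x^0)-a_\delta^T(y-x^0)=R(x^0,y,\mu)-\mu^Tf(y).$$

Suppose that its left side is nonpositive along a sequence of feasible points $y\to x^0$, $y\ne x^0$. Then

$$0\le-\mu^Tf(y)\le-R(x^0,y,\mu)=o(|y-x^0|).$$

The entries of $\mu$ in $I_2$ are positive, so $f(y)=o(|y-x^0|)$ and hence $A(y-x^0)=o(|y-x^0|)$. But then $R(x^0,y,\mu)>0$ eventually, a contradiction.

*Step 3.* Apply Lemma 2.2, with $V=B(x^0,r)$, to the family of linear perturbations of the objective. For every small $\delta$, the only stationary solution of $P(g^\delta)$ in $V$ is the strict local minimizer $x^0$. Hence $f_0(y)-a_\delta^T(y-x^0)\ge f_0(x^0)$ for all $y\in M\cap V'$, where $V'$ does not depend on $\delta$. Letting $\delta\downarrow0$ completes the proof. //

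**Theorem 3.9.** Let the data be $C^1$, and let the stationary solution $x^0$ satisfy MFCQ.

(1) Condition 3.5 with $c=0$ holds if and only if $x^0$ is a local minimizer that is strongly stable with respect to $\mathcal G_{\rm aff}$.

(2) Condition 3.5 with some $c>0$ holds if and only if $x^0$ is a local minimizer that is strongly stable with respect to $\mathcal G_{\rm quad}$. The same is true for $\mathcal G_{\rm Lip}$.

(3) If LICQ fails, the requirement that $x^0$ be a local minimizer can be dropped in (1) and (2).

(4) If LICQ holds, Condition 3.6 is equivalent to strong stability with respect to $\mathcal G_{\rm quad}$, and also to strong stability with respect to $\mathcal G_{\rm Lip}$.

In particular, strong stability is the same property for all classes between $\mathcal G_{\rm quad}$ and $\mathcal G_{\rm Lip}$.

*Proof.* (1), (2). We apply Theorem 3.3 with the perturbation class as parameter space. If $(f_i+g_i)(x)=(f_i+g_i)(y)$, then $|A_i(y-x)|/|y-x|\to0$ as $x,y\to x^0$ and $g\to0$. Affine perturbations do not change $R$. A perturbation in $\mathcal G_{\rm Lip}$ changes it by at most

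$$\tfrac12\Big(1+\sum_i|u_i|\Big)\|g\|\,|y-x|^2.$$

So Condition 3.5 with $c=0$ implies Condition 3.1 with modulus $0$ for $\mathcal G_{\rm aff}$. With $c>0$, it implies Condition 3.1 with modulus $c/2$ for $\mathcal G_{\rm Lip}$.

Conversely, suppose that Condition 3.1 holds with modulus $0$ for $\mathcal G_{\rm aff}$ or for $\mathcal G_{\rm quad}$. Given $x,y,u$ as in Condition 3.5, put

$$g_i(z)=-\big(f_i(y)-f_i(x)\big)\frac{(y-x)^T(z-x^0)}{|y-x|^2}\quad(i\in I^+(u)),\qquad g_0(z)=-\tfrac c2|z-x^0|^2,$$

and let the remaining $g_i$ be zero. Here $c=0$ in the affine case, and $c>0$ is small and fixed in the quadratic case. If the $\varepsilon$ of Condition 3.5 is small, then $g$ is small, and the perturbed constraints satisfy (3.2). Positivity of the perturbed remainder reads $R(x,y,u)>\frac c2|y-x|^2$.

(3) This follows from Theorem 3.8.

(4) Suppose that $\chi\to0$ along a sequence as in Condition 3.6. Then Lemma 3.7 gives perturbations $g\to0$ in $\mathcal G_{\rm quad}$, each having two stationary solutions that tend to $x^0$. So the condition is necessary for both classes.

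Now assume Condition 3.6. Let $x\ne y$ be stationary solutions of $P(g)$, $g\in\mathcal G_{\rm Lip}$, with constraint values $d,e$ and multipliers $u,v$. As $x,y\to x^0$ and $g\to0$, the pairs $(d,u)$ and $(e,v)$ tend to $(0,u^0)$. Write $\bar g=(g_1,\dots,g_m)$ and $l_g(x,u)=g_0(x)+u^T\bar g(x)$, and let $R_g$ be the remainder of $l_g$. The stationarity conditions give

$$\rho=\bar g(x)-\bar g(y),\qquad \zeta=D_xl_g(x,u)-D_xl_g(y,v),\qquad \kappa=-R_g(x,y,u)-R_g(y,x,v).$$

Hence $\chi=O(\|g\|)$. By Condition 3.6, some fixed ball around $x^0$ therefore contains at most one stationary solution of $P(g)$ for all small $g$.

For existence we use Kojima's function [11],

$$F(x,z)=\big(D_xl(x,z^+),\ f(x)-z^-\big),$$

where $z^+$ is the projection of $z\in R^m$ onto $K$ and $z^-=z-z^+$. The equation $F(x,z)=(a,b)$ says that $x$ is stationary for the canonical perturbation $(a,b)$, with multiplier $z^+$ and constraint values $z^-$. By the uniqueness just proved and by LICQ, $F$ is injective near its zero $(x^0,u^0)$. By invariance of domain, its local inverse is defined and continuous on every sufficiently small closed ball $B'$ around $0$.

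The function $F_g$ belonging to $P(g)$ converges to $F$ uniformly on $F^{-1}(B')$ as $g\to0$. Thus, for small $g$, the continuous map $\xi\mapsto\xi-F_g(F^{-1}(\xi))$ takes $B'$ into itself. By Brouwer's theorem, $F_g$ has a zero in $F^{-1}(B')$. Since $B'$ can be arbitrarily small, $x^0$ is strongly stable with respect to $\mathcal G_{\rm Lip}$. //

## 4. A discussion of the conditions

For $C^1$ data, the conditions above involve points near $x^0$ and approximate multipliers. We now relate them to generalized second derivatives and show that their form cannot be simplified in some obvious ways.

**4.1.** For a locally Lipschitzian map $F$, let $\Delta F(x;h)$ be the set of all limits of

$$\lambda_k^{-1}\big(F(x^k+\lambda_kh)-F(x^k)\big),\qquad x^k\to x,\quad\lambda_k\downarrow0.$$

This is Thibault's limit set, used as a directional derivative in [10] and [12]. Put $W^+(u)=\{h\mid A_ih=0,\ i\in I^+(u)\}$.

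Besides (1.1) and MFCQ, Theorem 3.7 of [10] assumes that $f_i(\cdot,t)\in C^{1,1}$ and that, for some $c>0$,

$$h^Tz\ge c\qquad\text{for all }z\in\Delta(D_xl(\cdot,u,t))(x;h).\tag{4.1}$$

This is required for all $(x,t)$ near $(x^0,t^0)$, all $u$ in an open set $N\supset LM(x^0,t^0)$, and all $h$ in an open set $W$ containing the unit vectors of $W^+(u^0)$ for every $u^0\in LM(x^0,t^0)$.

These assumptions imply Condition 3.1 with the same $c$. Indeed, take a sequence of tuples $(x,y,u,t)$ as in that condition with $\varepsilon\to0$. Along a subsequence, $u\to u^0\in LM(x^0,t^0)$ and $I^+(u^0)\subset I^+(u)$, and by (3.2) the vectors $h=(y-x)/|y-x|$ converge to a unit vector of $W^+(u^0)$. Thus $u\in N$ and $h\in W$ for all such tuples once $\varepsilon$ is small.

By (4.1), the Lipschitzian function $\lambda\mapsto h^TD_xl(x+\lambda h,u,t)$ then has derivative at least $c$ almost everywhere on $[0,|y-x|]$. Integrating twice gives (3.1).

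Theorem 3.3 therefore yields all conclusions of [10, Theorem 3.7]. The improvement is strict even for smooth data: the function $x^4$ satisfies Condition 3.1 with $c=0$ at the origin, but not (4.1).

**4.2.** For a single $C^{1,1}$ program, Theorem 3.9 takes the following form.

**Corollary 4.1.** Let the data be $C^{1,1}$, and let the stationary solution $x^0$ satisfy MFCQ. Strong stability refers to $\mathcal G_{\rm quad}$ or, equivalently, to $\mathcal G_{\rm Lip}$.

(1) The point $x^0$ is a strongly stable local minimizer if and only if

$$h^Tz>0\quad\text{for every vertex }u\text{ of }LM(x^0),\ \ h\in W^+(u)\setminus\{0\},\ \ z\in\Delta(D_xl(\cdot,u))(x^0;h).\tag{4.2}$$

If LICQ fails, (4.2) is equivalent to strong stability alone.

(2) If LICQ holds, $x^0$ is strongly stable if and only if there are no $h\in W^+(u^0)\setminus\{0\}$ and $\alpha\in R^m$ with

$$-A^T\alpha\in\Delta(D_xl(\cdot,u^0))(x^0;h),\qquad \alpha_jA_jh\ge0\quad\text{for all }j\notin I^+(u^0).\tag{4.3}$$

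*Proof.* (1) Condition 3.5 with $c>0$, in the form (3.5), gives (4.2) on passing to the limit. Conversely, suppose that it fails for every $c>0$. Then there are $x^k\ne y^k$ tending to $x^0$ and basic vectors $u^k\to u\in LM(x^0)$ with $I^+(u)\subset I^+(u^k)$, such that $(y^k-x^k)/|y^k-x^k|\to h\in W^+(u)$ and

$$\limsup_k\ \frac{(D_xl(y^k,u^k)-D_xl(x^k,u^k))^T(y^k-x^k)}{|y^k-x^k|^2}\le0.$$

The limit $u$ is basic, hence a vertex. Since the gradients are Lipschitzian, we may replace $u^k$ by $u$ and $y^k$ by $x^k+|y^k-x^k|h$. A cluster point $z$ of the difference quotients then violates (4.2). Now use Theorem 3.9(2) and (3).

(2) Let $\chi\to0$ along a sequence as in Condition 3.6. We have

$$\zeta=D_xl(y,u)-D_xl(x,u)+Df(y)^Tq=o(|s|+|q|).$$

The Lipschitz property and LICQ give $q=O(|s|)$. Along a subsequence, $s/|s|\to h$ and $q/|s|\to\alpha$. The inclusion in (4.3) follows by the replacements made in (1).

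Since $\rho=o(|s|)$, we also have $(e-d)/|s|\to Ah$. Complementarity gives $e_i=d_i=0$ for $i\in I^+(u^0)$ eventually, and $q_j(e_j-d_j)\ge0$ for all $j$. Thus $h\in W^+(u^0)$ and (4.3) holds.

Conversely, let (4.3) hold, with sequences $x^k,\lambda_k$ realizing the inclusion. Put $x=x^k$ and $y=x^k+\lambda_kh$. For $i\in I^+(u^0)$ take $d_i=e_i=0$, $u_i=u_i^0$ and $v_i=u_i^0+\lambda_k\alpha_i$. For the other indices take

$$d_j=-\lambda_k(A_jh)_+,\quad e_j=-\lambda_k(-A_jh)_+,\quad u_j=\lambda_k(-\alpha_j)_+,\quad v_j=\lambda_k(\alpha_j)_+,$$

where $\beta_+=\max\{\beta,0\}$. For large $k$ these pairs are complementary, with $e-d=\lambda_kAh$ and $q=\lambda_k\alpha$. Hence $\rho$ and $\zeta$ are $o(\lambda_k)$, and $\kappa=o(\lambda_k^2)$. So Condition 3.6 fails, and Theorem 3.9(4) applies. //

Part (2) is an injectivity condition of the kind obtained by Kummer [12] for primal-dual solutions. We include it to identify Condition 3.6 in the known case.

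**4.3.** As an application with $C^1$ data, consider at the origin

$$\min\ 3|x_1|^{3/2}-x_2\quad\text{subject to}\quad x_2-|x_1|^{3/2}\le0,\quad x_2-2(x_1)_+^{3/2}\le0.$$

MFCQ holds and LICQ fails. None of the three gradients is locally Lipschitzian, and the feasible set is not convex near the origin.

Here $N(\varepsilon)=\{u\ge0\mid\ |u_1+u_2-1|\le\varepsilon\}$. For $\varepsilon\le1/4$ and $u\in N(\varepsilon)$, the function $l(\cdot,u)-\frac12|x_1|^{3/2}$ is convex. On $[-\varepsilon,\varepsilon]$, the function $|x_1|^{3/2}$ is strongly convex with modulus $\frac34\varepsilon^{-1/2}$. The directions in Condition 3.5 are close to the $x_1$-axis, so that condition holds for every $c$. The origin is therefore a local minimizer that is strongly stable with respect to $\mathcal G_{\rm Lip}$.

**4.4.** In the following examples the reference point is $0\in R^2$.

(a) *Even under LICQ, perturbations of the objective and the right-hand sides do not decide strong stability.* Minimize $x_1^2-|x_2|^{3/2}$ subject to $x_2=0$. Condition 3.1 holds with $c=2$. It holds with $c=1$ for the family of all small $C^{1,1}$ perturbations of the objective, so the origin is strongly stable under these and right-hand side perturbations. Yet the constraint $x_2=\eta x_1$, $\eta>0$, produces three stationary solutions, with $x_1=0$ and $x_1=\pm\frac9{16}\eta^3$. For $C^2$ data satisfying LICQ this cannot happen [11].

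(b) *Strong stability and LICQ do not imply strong regularity.* Minimize $x_1^2+|x_2|^{3/2}$ subject to $x_2=0$. Condition 3.5 holds with $c=2$, so the origin is strongly stable with respect to $\mathcal G_{\rm Lip}$. The multiplier for the constraint $x_2=b$ is $-\frac32\operatorname{sign}(b)|b|^{1/2}$, which is not Lipschitzian in $b$.

(c) *The set $N(\varepsilon)$ cannot be replaced by $LM(x^0)$.* Minimize $x_1^2+x_2^2$ subject to $x_2-|x_1|^{3/2}\le0$. The only multiplier is $0$, and $l(\cdot,0)$ is strongly convex. Subtract $\eta x_2$, $\eta>0$, from the objective. The new objective is nonnegative at the feasible points with $x_1=0$, but negative at $(\lambda,\lambda^{3/2})$ for small $\lambda>0$. Its global minimizers therefore occur in symmetric pairs. They are stationary and tend to $0$ as $\eta\downarrow0$.

(d) *In Theorem 3.8, affine perturbations cannot be replaced by canonical ones.* Minimize $-x_1^2-x_2$ subject to the constraint $x_2\le0$, listed twice. MFCQ holds and LICQ fails. Each small canonical perturbation has the single stationary solution $(-a_1/2,\ \min\{b_1,b_2\})$, although the origin is not a local minimizer.

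## References

[1] Ambrosetti, A. and P.H. Rabinowitz: Dual variational methods in critical point theory and applications. J. Funct. Anal. 14 (1973), 349–381.

[2] Benko, M. and R.T. Rockafellar: Variational sufficiency and solution stability in optimization. arXiv:2602.18796, 2026.

[3] Bonnans, J.F. and A. Shapiro: Perturbation Analysis of Optimization Problems. Springer, New York, 2000.

[4] Drusvyatskiy, D. and A.S. Lewis: Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. SIAM J. Optim. 23 (2013), 256–267.

[5] Gfrerer, H. and B.S. Mordukhovich: Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions. SIAM J. Optim. 25 (2015), 2081–2119.

[6] Günzel, H. and H.Th. Jongen: Strong stability implies Mangasarian–Fromovitz constraint qualification. Optimization 55 (2006).

[7] Jongen, H.Th., P. Jonker and F. Twilt: Nonlinear Optimization in Finite Dimensions. Kluwer, Dordrecht, 2000.

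[8] Klatte, D. and B. Kummer: Strong stability in nonlinear programming revisited. J. Austral. Math. Soc. Ser. B 40 (1999), 336–352.

[9] Klatte, D. and B. Kummer: Nonsmooth Equations in Optimization. Kluwer, Dordrecht, 2002.

[10] Klatte, D., B. Kummer and R. Walzebok: Conditions for optimality and strong stability in nonlinear programs without assuming twice differentiability of data. IIASA Working Paper WP-89-089, Laxenburg, 1989.

[11] Kojima, M.: Strongly stable stationary solutions in nonlinear programs. In: S.M. Robinson, ed., Analysis and Computation of Fixed Points. Academic Press, New York, 1980.

[12] Kummer, B.: Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization. J. Optim. Theory Appl. 70 (1991).

[13] Mordukhovich, B.S. and T.T.A. Nghia: Full Lipschitzian and Hölderian stability in optimization with applications to mathematical programming and optimal control. SIAM J. Optim. 24 (2014), 1344–1381.

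[14] Robinson, S.M.: Strongly regular generalized equations. Math. Operations Res. 5 (1980), 43–62.

[15] Robinson, S.M.: Generalized equations and their solutions, Part II: Applications to nonlinear programming. Math. Programming Study 19 (1982), 200–221.

[16] Robinson, S.M.: Local epi-continuity and local optimization. Math. Programming 37 (1987), 208–222.
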